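# Identification and Estimation of Counterfactual Cascades Using Double Negative Controls: A Sharp Condition for Replacing Network Experiments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Peer effects are studied largely to predict how an intervention will spread. Double negative controls identify the average one-step peer effect under unmeasured network confounding, but this average does not determine the spread. For binary behaviors with monotone and stable responses, we show that products of the same confounding bridge function identify every counterfactual cascade. Whether all cascades can be estimated from one network is decided by a condition on a single unit. If the bridge is less variable than the potential outcomes given the confounder, two waves of observational data estimate the result of any intervention, at any horizon, within a constant factor of the accuracy of running the experiment. No weak dependence or decay of interference is needed. If a finite-valued negative control has a unique bridge that is more variable in some direction, there are bounded-degree networks on which the experiment has nearly root-$n$ accuracy, while no estimator based on the negative controls asymptotically beats a constant guess in the worst case. For general unit-level records, the exact criterion is the "less noisy" order of information theory.

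## 1 Introduction

Researchers measure peer effects because they want to know what would happen if some people's behavior were changed. A school that persuades a few students to stop smoking, or an agency that gives a new technology to a few farmers, cares about the whole chain of responses that follows (Granovetter, 1978; Kempe et al., 2003). In observational data, even the first link of this chain is confounded by homophily and shared context (Shalizi and Thomas, 2011). Egami and Tchetgen Tchetgen (2021), henceforth ET, showed that a negative control outcome and a negative control exposure identify the first link, the average causal peer effect (ACPE). They left effects that unfold over many periods open.

Two obstacles separate the ACPE from the effect of an intervention. The first concerns identification. A cascade depends on how susceptible people are arranged in the network, and the arrangement is set by the unmeasured confounder. The second concerns estimation. A cascade may depend on the latent traits of arbitrarily many people, each measured once and with error. Correcting for all these errors multiplies many noisy factors, which suggests an exponentially large variance.

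In this paper, we remove the first obstacle and determine when the second is real. The answer depends on a *noise ratio* $\rho$, which compares the conditional covariance of the confounding bridge with that of one unit's potential outcomes.

1. A product of unit-level bridges is unbiased for every network counterfactual, for every configuration of the confounders (Theorem 1).
2. If $\rho\le1$, its variance is at most that of running the experiment (Theorem 2). If $\rho<1$, this persists up to a constant when the bridge is estimated from the same network (Theorem 3). The constant does not depend on the intervention or the horizon.
3. If $\rho>1$, some cascades cannot be estimated from the negative controls at all. One cannot tell whether almost everyone or almost no one would adopt (Theorem 4).

Completeness, the usual requirement on negative controls, is therefore enough for identification but not for estimation. The additional requirement does not become more demanding as the network grows.

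Section 2 treats identification and Section 3 treats estimation. Section 4 shows that the noise condition is necessary. Section 5 extends the characterization to richer records, and Section 6 concludes. All proofs are in the supplementary materials.

### Related Literature

Identification through proxies goes back to Kuroki and Pearl (2014) and Miao et al. (2018). Ying et al. (2023) treat longitudinal data on independent subjects. Network applications after ET include Fatemi and Zheleva (2023) and Zhang et al. (2026). Other responses to latent homophily estimate latent positions (McFowland and Shalizi, 2023) or give sensitivity bounds (Clark, 2026). These network methods target average effects on an observed wave. Auto-g-computation (Tchetgen Tchetgen et al., 2021) reaches network-wide counterfactuals, but assumes no unmeasured confounding. We know of no earlier characterization of when proxies suffice to estimate such counterfactuals.

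Our tools come from the comparison of experiments (Blackwell, 1953). The less noisy order is due to Körner and Marton (1977), and its quadratic form to Makur and Polyanskiy (2018). It is known to tensorize, a fact that Polyanskiy and Wu (2020) apply to reconstruction on graphs. Variance-dominating signed maps also serve as certificates for quantum channel orders; see Hirche (2026) and the references there. Our upper bound with an estimated bridge replaces one unit at a time, as in Mossel et al. (2010).

Our main lower bound combines wiretap coding (Wyner, 1975; Csiszár and Körner, 1978), soft covering (Han and Verdú, 1993), the parity lemma of Sahai and Vadhan (2003), and familiar simulations of circuits by monotone gates and threshold networks (Goldschlager, 1977; Chen, 2009). The main new steps are to control an estimated bridge inside a product of $n$ factors, and to build a wiretap code that a contagion can decode.

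## 2 Double Negative Controls for Counterfactual Cascades

### 2.1 Notation and Definitions

There are $n$ units in a network $\mathcal G$. Unit $i$ has covariates $X_i$, an unmeasured confounder $U_i$ in an arbitrary space $\mathcal U$, a binary baseline behavior $Y_{i1}$, and a negative control outcome $W_i$. Its negative control exposure $Z_i$ is a function of the baseline variables $(Y_{j1},W_j)$ of other units.

When the set of adopters is $S$, unit $i$ has exposure $\phi_i(S)$, such as the number or share of its peers in $S$. We label the possible values $0,\dots,K$ in increasing order. The binary potential outcome at exposure $a$ is $Y_{i2}(a)$, and

$$R_i=(Y_{i2}(0),\dots,Y_{i2}(K))^\top$$

is the unit's *response profile*. Let $A_i$ be the baseline exposure. We observe the baseline variables of all units, and $Y_{i2}=Y_{i2}(A_i)$ for units in a fixed follow-up set $I$.

We condition on $\mathcal G$ and the covariates throughout. A subscript $\mathbf u$ means that we also condition on $(U_1,\dots,U_n)=\mathbf u$. The confounders may thus depend on each other and on the network in any way.

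A *network counterfactual* is any known real function $F(R_1,\dots,R_n)$. Define

$$\theta_F(\mathbf u)=\mathbb E_{\mathbf u}F,\qquad \sigma_F^2(\mathbf u)=\operatorname{Var}_{\mathbf u}F .$$

Our target is $\theta_F(\mathbf u)$. An experimenter who imposed the intervention on this population and measured $F$ would estimate it with standard error $\sigma_F(\mathbf u)$. This is our benchmark.

**Example (Cascades).** Suppose each unit keeps its response profile over time, as in the threshold models of Granovetter (1978) and Kempe et al. (2003). From a seed set $S_0$, adoption evolves by

$$S_{t+1}=S_t\cup\{i:Y_{i2}(\phi_i(S_t))=1\}. \tag{1}$$

Then $F=|S_t|/n$ is a network counterfactual for each $t\le\infty$. So are the indicator that a majority eventually adopts, the result of an adaptive seeding policy, and the result of rewiring the network while profiles stay fixed. The ACPE is the additive case $F=n^{-1}\sum_i\{Y_{i2}(a)-Y_{i2}(a')\}$. □

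### 2.2 Identification Challenge

Consider a path on which half of the units adopt as soon as one peer does, and the others never adopt. The ACPE of one adopting peer is $1/2$. Seed the first unit. If the susceptible units occupy the first half of the path, half of the population adopts. If they occupy the odd positions, only the seed does. Homophily thus changes the effect of an intervention even when the ACPE is known exactly.

### 2.3 Identification with Double Negative Controls

**Assumption 1.**

1. (Latent Independence). *Given all confounders, the triples $(Y_{i1},W_i,R_i)$ are independent across units, and the law of the $i$th triple depends only on $(U_i,X_i)$.*
2. (Monotonicity). *$Y_{i2}(a)$ is nondecreasing in $a$.*
3. (Outcome Confounding Bridge). *There is a function $h$ with finite conditional second moments such that, for every $a$ and every value of $(U_i,X_i)$,*
$$\mathbb E\{h(W_i,a,X_i)\mid U_i,X_i\}=\mathbb E\{Y_{i2}(a)\mid U_i,X_i\}.$$

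Assumption 1.1 is a joint, and hence stronger, form of ET's latent ignorability and negative control conditions. It holds when units have independent errors, as in their simulation design. Assumption 1.3 is their bridge assumption. Assumption 1.2 says that each unit has a threshold $T_i=\min\{a:Y_{i2}(a)=1\}$, with $T_i=K+1$ if it never adopts. We impose no model on the thresholds.

For $\mathbf t\in\{0,\dots,K+1\}^n$, write $F[\mathbf t]$ for the value of $F$ when the thresholds are $\mathbf t$. For vectors $y_i=(y_i(0),\dots,y_i(K))$, define

$$\bar F(y_1,\dots,y_n)=\sum_{\mathbf t}F[\mathbf t]\prod_{i=1}^n\{y_i(t_i)-y_i(t_i-1)\}, \tag{2}$$

with the conventions $y_i(-1)=0$ and $y_i(K+1)=1$. Let $H_i=(h(W_i,a,X_i))_{a=0}^K$ and $\mathbf H=(H_1,\dots,H_n)$. We call $\bar F(\mathbf H)$ the *product bridge*.

**Theorem 1.** *Under Assumption 1, $\mathbb E_{\mathbf u}\bar F(\mathbf H)=\theta_F(\mathbf u)$ for every $F$ and every $\mathbf u$.*

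ET's relevance condition states that, for each $a$ and $x$, $\mathbb E\{f(W_i)\mid Z_i,A_i=a,X_i=x\}=0$ forces $f(W_i)=0$. Under this condition, their Theorem 2 identifies $h$ as the unique solution of $\mathbb E\{Y_{i2}-h(W_i,A_i,X_i)\mid Z_i,A_i,X_i\}=0$. Applying Theorem 1 to indicator functions and averaging over $\mathbf u$ then identifies the joint law of all potential outcomes of all units. The law of the confounders need not be identified.

## 3 Estimation and Inference

### 3.1 The Noise Ratio

The factors in (2) can be negative or larger than one when evaluated at $\mathbf H$. The following quantity controls their effect. We use $\preceq$ for the positive semidefinite order.

**Definition 1 (Noise Ratio).** *The noise ratio $\rho$ is the smallest nonnegative number such that, for all $u$ and $x$,*

$$\operatorname{Cov}(H_i\mid U_i=u,X_i=x)\ \preceq\ \rho^2\operatorname{Cov}(R_i\mid U_i=u,X_i=x).$$

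*If there is no such number, $\rho=\infty$.*

**Theorem 2.** *Under Assumption 1, if $\rho\le1$, then for every network, every $F$ and every $\mathbf u$,*

$$\mathbb E_{\mathbf u}\{\bar F(\mathbf H)-\theta_F(\mathbf u)\}^2\le\rho^2\sigma_F^2(\mathbf u).$$

A cascade may amplify measurement noise, but it amplifies the randomness of the thresholds in the same way. The theorem therefore holds even at a tipping point.

**Example (Binary Confounder).** Let $K=1$ and $Y_{i2}(0)=0$. Suppose an exposed unit adopts with probability $0.1$ if $U_i=0$ and $0.3$ if $U_i=1$. Suppose a binary $W_i$ misclassifies $U_i$ with probability $\varepsilon<1/2$. Then

$$h(w,1)=0.1+0.2\,\frac{w-\varepsilon}{1-2\varepsilon},\qquad \rho^2=\frac49\,\frac{\varepsilon(1-\varepsilon)}{(1-2\varepsilon)^2}.$$

The bridge exists for all $\varepsilon<1/2$ and is a probability only for $\varepsilon\le1/4$. We have $\rho\le1$ exactly when $\varepsilon\le(1-10^{-1/2})/2\approx0.342$. A negative control that is wrong for a third of the population thus suffices. □

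**Remark (Checking and Meeting the Condition).** Let $\Gamma_i$ be the matrix with entries $H_i(\min\{a,a'\})-H_i(a)H_i(a')$. By monotonicity, $\rho\le1$ is equivalent to $\mathbb E(\Gamma_i\mid U_i,X_i)\succeq0$. This has the observable implication $\mathbb E(\Gamma_i\mid Z_i,A_i,X_i)\succeq0$. An observable sufficient condition is that $h$ be nondecreasing in $a$ with values in $[0,1]$, because $\Gamma_i$ is then a covariance matrix.

Averaging the bridges of $j$ conditionally independent copies of $W_i$ divides $\rho^2$ by $j$. When $\rho$ is finite, a fixed number of such negative controls per person is therefore enough for networks of every size. □

### 3.2 Estimation with an Unknown Bridge

We now estimate $h$ from the same network by the generalized method of moments, following ET.

**Assumption 2.**

1. (Bridge Model). *The bridge is $h(\cdot\,;\gamma_0)$, where $h(\cdot\,;\gamma)=h_0(\cdot)+b(\cdot)^\top\gamma$ for known $h_0,b$ and $\gamma\in\mathbb R^p$. The matrix $B_i$ with rows $b(W_i,a,X_i)^\top$, $a=0,\dots,K$, satisfies*
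$$\mathbb E(B_iB_i^\top\mid U_i,X_i)\preceq L^2\operatorname{Cov}(R_i\mid U_i,X_i).$$
2. (Sparsity). *The pair $(A_i,Z_i)$ depends on a fixed set of $d_i$ other units, and $n^{-1}\sum_id_i\le\bar d$.*

Suppose $W_i$ and $X_i$ take finitely many values, $K$ is fixed, and the conditional probabilities of the thresholds are bounded away from zero. Then Assumption 2.1 holds for the saturated model and does not restrict $h$.

Choose vector instruments $\eta_i=\eta(A_i,Z_i,X_i)$ with $|\eta_i|\le1$, and put

$$\bar m(\gamma)=\frac1n\sum_{i\in I}\eta_i\{Y_{i2}-h(W_i,A_i,X_i;\gamma)\},\qquad \widehat M=\frac1n\sum_{i\in I}\eta_i\,b(W_i,A_i,X_i)^\top .$$

Let $\widehat\gamma$ minimize $|\bar m(\gamma)|$, and let $\mathbf H(\gamma)$ collect the bridge vectors at $\gamma$. Our estimator is

$$\widehat\theta_F=\bar F(\mathbf H(\widehat\gamma)).$$

The observed quantity $\widehat\kappa=\min_{|z|=1}|\widehat Mz|$ measures the relevance of the negative control exposures.

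**Theorem 3.** *Suppose Assumptions 1 and 2 hold and $\rho<1$. For any $\alpha,\kappa>0$, there is a constant $C$, depending only on $(\alpha,\kappa,p,L,\bar d,\rho)$, with the following property. For every network with $n\ge C$ units and every $\mathbf u$, there is an event $\mathcal E$ such that $\Pr_{\mathbf u}(\mathcal E^c,\ \widehat\kappa\ge\kappa)\le\alpha$ and, for every $F$ and every real $c$,*

$$\mathbb E_{\mathbf u}\{(\widehat\theta_F-c)^2\,\mathbf 1_{\mathcal E}\}\le C\,\mathbb E_{\mathbf u}(F-c)^2. \tag{3}$$

*In particular, along any sequence of networks, confounders and counterfactuals with $1/\widehat\kappa=O_p(1)$,*

$$\widehat\theta_F-\theta_F(\mathbf u)=O_p\{\sigma_F(\mathbf u)\}.$$

The error in $\widehat\gamma$ is of order $n^{-1/2}$ and enters all $n$ factors. The slack $1-\rho$ absorbs its first-order effect, so each factor inflates the second moment by only $1+O(1/n)$.

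**Remark (Confidence Sets).** Suppose $\sigma_F(\mathbf u)\le\bar\sigma$ for a known $\bar\sigma$. Take the union of the intervals $\bar F(\mathbf H(\gamma))\pm\bar\sigma/\sqrt\alpha$ over all $\gamma$ with $n|\bar m(\gamma)|^2\le(1+\bar d)/\alpha$. By Theorem 2 and inequality (A.1) below, this set covers $\theta_F(\mathbf u)$ with probability at least $1-2\alpha$ for every $n$. By (A.1) and (A.3), its diameter is $O_p(\bar\sigma)$ when $\rho<1$ and $1/\widehat\kappa=O_p(1)$. □

### 3.3 Choosing among Many Interventions

Inequality (3) applies to indicators of rare events, so it also transfers tail bounds. Let $F_1,\dots,F_J$ be adoption rates under $J$ interventions. Let $\widetilde\theta_j$ be the largest $c\in\{0,1/n,\dots,1\}$ with $\widehat\theta_{\mathbf 1\{F_j\ge c\}}\ge1/2$.

**Corollary 1.** *In the setting of Theorem 3, for every $t>0$,*

$$\Pr{}_{\mathbf u}\Big(\mathcal E,\ \max_j|\widetilde\theta_j-\theta_{F_j}|>t\Big)\le4C(n+1)\sum_{j=1}^J\Pr{}_{\mathbf u}(|F_j-\theta_{F_j}|>t).$$

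For example, suppose the network consists of separate schools of size at most $n_0$, and the interventions are seed sets. Hoeffding's inequality bounds each term on the right by $2\exp(-2nt^2/n_0)$. When $1/\widehat\kappa=O_p(1)$, choosing the largest $\widetilde\theta_j$ then has regret $O_p(\sqrt{n_0\log(nJ)/n})$, at every horizon and for every strength of contagion.

## 4 Necessity of the Noise Condition

Fix a law of $(W,R)$ given $U$ that satisfies Assumptions 1.2 and 1.3. Write $Y(a)$ for the coordinates of $R$. Suppose $W$ takes finitely many values and

$$\mathbb E\{f(W)\mid U=u\}=0\ \text{ for all }u\quad\Longrightarrow\quad f=0. \tag{4}$$

Condition (4) follows from ET's relevance condition and makes the bridge unique.

The population consists of *confounded units*, which follow this law, and *relays*, whose thresholds are known to be one or two. Relays do not affect $\rho$. Exposure is the number of adopting peers, capped at $K\ge2$. A law with $K=1$ is covered by repeating its last coordinate.

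**Theorem 4.** *Suppose (4) holds and $\rho>1$. There is a constant $C$ such that, for all large $n$, one can find an undirected network with degrees at most $2K+1$ and components of size at most $(\log n)^C$, a seed set, and a horizon $t$, for which the adoption rate $F=|S_t|/n$ in (1) satisfies*

$$\sup_{\mathbf u}\sigma_F^2(\mathbf u)\le\frac{(\log n)^C}{n},\qquad \inf_{\widetilde\theta}\sup_{\mathbf u}\mathbb E_{\mathbf u}|\widetilde\theta-\theta_F(\mathbf u)|\ge\frac12-\frac C{\log n}.$$

*The infimum is over all estimators that use the network, the true unit-level law, and all the negative controls.*

The constant guess $1/2$ has error at most $1/2$, so the failure is as complete as possible. It does not arise from learning $h$, which is given to the estimator.

In the construction nobody has adopted at baseline. Follow-up outcomes of relays carry no information. Neither do those of confounded units if $Y(0)=0$, and then the theorem holds with complete follow-up. Section 5 treats informative follow-up. In the binary example, the product bridge matches every experiment when $\varepsilon=0.34$, and Theorem 4 applies when $\varepsilon=0.35$.

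The networks in Theorem 4 are specially built. However, a loss already appears in the simplest tipping model, in which a group tips when enough of its members adopt.

**Proposition 1.** *Suppose (4) holds and $\operatorname{Var}\{h(W,a)\mid U=u\}>\operatorname{Var}\{Y(a)\mid U=u\}$ for some $a$ and $u$. There is $\nu<1/2$ with the following property. For all large $N$, there are a group size $m=O(\log N)$ and a quorum $s$ such that, for $N$ disjoint groups of $m$ confounded units and*

$$F=\frac1N\sum_{v=1}^N\mathbf 1\Big\{\sum_{i\in\text{group }v}Y_{i2}(a)\ge s\Big\},$$

*every estimator based on the negative controls has $\sup_{\mathbf u}\mathbb E_{\mathbf u}|\widetilde\theta-\theta_F(\mathbf u)|\ge N^{-\nu}$, although $\sigma_F\le1/(2\sqrt N)$.*

## 5 Extension: Richer Records

Follow-up outcomes may add information about the confounder, and a bridge need not be unique. To cover both cases, suppose the data reduce to finite-valued records $O_i$ that are independent given $\mathbf u$, where the law of $O_i$ depends on $\mathbf u$ only through $u_i$. This holds for $O_i=(W_i,Y_{i2})$ once baseline behaviors are included among the covariates, because the exposures are then fixed.

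**Definition 2 (Less Noisy).** *A record $O$ is less noisy than $R$ if, for every finitely supported law of $U$ and every real function $f$,*

$$\mathbb E\operatorname{Var}\{f(U)\mid O\}\le\mathbb E\operatorname{Var}\{f(U)\mid R\}.$$

For finite $\mathcal U$, this is the Körner–Marton order by Theorem 1 of Makur and Polyanskiy (2018). Our proofs use only the definition above.

**Lemma 1.** *In the setting of Section 4, $W$ is less noisy than $R$ if and only if $\rho\le1$. Under the hypothesis of Proposition 1, $W$ is not less noisy than $Y(a)$.*

**Theorem 5.** *Suppose the unit-level laws are known.*

1. *Under Assumption 1.1, if every $O_i$ is less noisy than $R_i$, then every $F$ has an estimator $\widetilde\theta(O_1,\dots,O_n)$ such that $\mathbb E_{\mathbf u}\{\widetilde\theta-\theta_F(\mathbf u)\}^2\le\sigma_F^2(\mathbf u)$ for all $\mathbf u$.*
2. *Suppose $W$ is finite-valued, $R$ is monotone, and for some $a$ the record $(W,Y(a))$ is not less noisy than $R$. Then the conclusion of Theorem 4 holds, for a suitable baseline, even when every follow-up outcome is observed.*

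The two parts give an exact dichotomy under complete follow-up, with no completeness assumption. Part 1 does not use monotonicity, so $R_i$ may there be any finite table of potential outcomes, including one that spans several periods.

## 6 Concluding Remarks

The bridge function that identifies an average peer effect also identifies the full consequences of an intervention in a threshold contagion. Negative controls can stand in for all such network experiments exactly when they are less noisy measurements of the confounder than the response profiles are. No individual's confounder has to be estimated consistently.

The results have limits. Reading (1) causally requires stable response profiles. Theorem 3 leaves open the boundary $\rho=1$ and infinite-dimensional bridge models, and Theorem 5 takes the unit-level laws as known. The lower bounds concern worst cases, so particular counterfactuals can remain estimable when $\rho>1$. Finally, the product bridge can be computed by simulating thresholds when $h$ is nondecreasing with values in $[0,1]$, but we give no efficient algorithm in general.

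## References

Blackwell, D. (1953). Equivalent comparisons of experiments. *Annals of Mathematical Statistics* 24, 265–272.

Chen, N. (2009). On the approximability of influence in social networks. *SIAM Journal on Discrete Mathematics* 23, 1400–1415.

Clark, D. A. (2026). Sensitivity bounds and conservative inference for contagion under latent homophily. arXiv:2606.18197.

Csiszár, I. and Körner, J. (1978). Broadcast channels with confidential messages. *IEEE Transactions on Information Theory* 24, 339–348.

Egami, N. and Tchetgen Tchetgen, E. J. (2021). Identification and estimation of causal peer effects using double negative controls for unmeasured network confounding. arXiv:2109.01933.

Fan, K. (1953). Minimax theorems. *Proceedings of the National Academy of Sciences* 39, 42–47.

Fatemi, Z. and Zheleva, E. (2023). Contagion effect estimation using proximal embeddings. arXiv:2306.02479.

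Goldschlager, L. M. (1977). The monotone and planar circuit value problems are log space complete for P. *SIGACT News* 9(2), 25–29.

Granovetter, M. (1978). Threshold models of collective behavior. *American Journal of Sociology* 83, 1420–1443.

Han, T. S. and Verdú, S. (1993). Approximation theory of output statistics. *IEEE Transactions on Information Theory* 39, 752–772.

Hirche, C. (2026). Quantum estimation, channel orders, and private capacity. arXiv:2610.03706.

Kempe, D., Kleinberg, J. and Tardos, É. (2003). Maximizing the spread of influence through a social network. *Proceedings of KDD*, 137–146.

Körner, J. and Marton, K. (1977). Comparison of two noisy channels. In *Topics in Information Theory*, 411–423. North-Holland.

Kuroki, M. and Pearl, J. (2014). Measurement bias and effect restoration in causal inference. *Biometrika* 101, 423–437.

Makur, A. and Polyanskiy, Y. (2018). Comparison of channels: criteria for domination by a symmetric channel. *IEEE Transactions on Information Theory* 64. arXiv:1609.06877.

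McFowland, E. and Shalizi, C. R. (2023). Estimating causal peer influence in homophilous social networks by inferring latent locations. *Journal of the American Statistical Association* 118, 707–718.

Miao, W., Geng, Z. and Tchetgen Tchetgen, E. J. (2018). Identifying causal effects with proxy variables of an unmeasured confounder. *Biometrika* 105, 987–993.

Mossel, E., O'Donnell, R. and Oleszkiewicz, K. (2010). Noise stability of functions with low influences: invariance and optimality. *Annals of Mathematics* 171, 295–341.

Polyanskiy, Y. and Wu, Y. (2020). Application of the information-percolation method to reconstruction problems on graphs. *Mathematical Statistics and Learning* 2. arXiv:1806.04195.

Sahai, A. and Vadhan, S. (2003). A complete problem for statistical zero knowledge. *Journal of the ACM* 50, 196–249.

Shalizi, C. R. and Thomas, A. C. (2011). Homophily and contagion are generically confounded in observational social network studies. *Sociological Methods & Research* 40, 211–239.

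Tchetgen Tchetgen, E. J., Fulcher, I. R. and Shpitser, I. (2021). Auto-g-computation of causal effects on a network. *Journal of the American Statistical Association* 116, 833–844.

Wyner, A. D. (1975). The wire-tap channel. *Bell System Technical Journal* 54, 1355–1387.

Ying, A., Miao, W., Shi, X. and Tchetgen Tchetgen, E. J. (2023). Proximal causal inference for complex longitudinal studies. *Journal of the Royal Statistical Society B* 85, 684–704.

Zhang, Z., Fu, L. and Wang, D. (2026). Difference-in-differences using double negative controls and graph neural networks for unmeasured network confounding. arXiv:2601.00603.

# Supplementary Materials

## A Properties of the Product Bridge

In this section we fix $\mathbf u$ and drop it from the notation. Write $\mu_i=\mathbb ER_i=\mathbb EH_i$ and $\Sigma_i=\operatorname{Cov}(R_i)$. The function $\bar F$ is affine in each of its $n$ arguments. The map $F\mapsto\bar F$ is linear, and it preserves constants because the factors in (2) sum to one over $t_i$.

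### A.1 Proof of Theorem 1

At $y_i=R_i$, the $i$th factor in (2) is $\mathbf 1\{T_i=t_i\}$. Hence $\bar F(R_1,\dots,R_n)=F$. By independence across units, both $\mathbb EF$ and $\mathbb E\bar F(\mathbf H)$ equal $\bar F(\mu_1,\dots,\mu_n)$. □

### A.2 Proof of Theorem 2

Expand around the means:

$$\bar F(y_1,\dots,y_n)=\sum_{S\subseteq\{1,\dots,n\}}c_S^\top\bigotimes_{i\in S}(y_i-\mu_i).$$

For independent arguments with means $\mu_i$, distinct terms are orthogonal. Kronecker products of positive semidefinite matrices respect $\preceq$. Therefore

$$\operatorname{Var}\bar F(\mathbf H)=\sum_{S\ne\emptyset}c_S^\top\Big(\bigotimes_{i\in S}\operatorname{Cov}H_i\Big)c_S\le\sum_{S\ne\emptyset}\rho^{2|S|}c_S^\top\Big(\bigotimes_{i\in S}\Sigma_i\Big)c_S\le\rho^2\sigma_F^2 .$$

Theorem 1 completes the proof. □

### A.3 Proof of Theorem 3

**Step 1: The bridge parameter.** Let $\xi_i=\eta_i\{Y_{i2}-h(W_i,A_i,X_i)\}$. Given the variables of all other units, $A_i$ and $Z_i$ are fixed, so $\xi_i$ has conditional mean zero. The term in braces has conditional standard deviation at most $(1+\rho)/2\le1$, so $\mathbb E|\xi_i|^2\le1$.

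If $i\ne j$ and unit $i$ does not enter $(A_j,Z_j)$, then $\xi_j$ is a function of the units other than $i$, and $\mathbb E\xi_i^\top\xi_j=0$. At most $n(1+\bar d)$ ordered pairs remain. Thus

$$n\,\mathbb E|\bar m(\gamma_0)|^2\le1+\bar d. \tag{A.1}$$

Since $\bar m(\gamma)=\bar m(\gamma_0)-\widehat M(\gamma-\gamma_0)$, the vector $\widehat M(\widehat\gamma-\gamma_0)$ is an orthogonal projection of $\bar m(\gamma_0)$. Hence $\widehat\kappa|\widehat\gamma-\gamma_0|\le|\bar m(\gamma_0)|$. Put

$$r=\kappa^{-1}\sqrt{(1+\bar d)/\alpha},\qquad\mathcal E=\{\sqrt n\,|\widehat\gamma-\gamma_0|\le r\}.$$

Markov's inequality gives $\Pr(\mathcal E^c,\widehat\kappa\ge\kappa)\le\alpha$.

**Step 2: One perturbed unit.** Fix a complex vector $z\in\mathbb C^p$ with $|z|\le2r$, and put $H_i^z=H_i+B_iz/\sqrt n$. Let $\delta=2rL/\sqrt n$, and take $n$ large enough that $\delta\le(1-\rho)/2$.

Consider a complex affine function $\lambda(y)=\lambda_0+\beta^\top(y-\mu_i)$, and put $s^2=\beta^\top\Sigma_i\bar\beta$. Then $\mathbb E|\lambda(R_i)|^2=|\lambda_0|^2+s^2$. Assumption 2.1 gives $\mathbb E|\beta^\top B_iz|^2/n\le\delta^2s^2$. Thus the mean of $\lambda(H_i^z)$ has modulus at most $|\lambda_0|+\delta s$, and its standard deviation is at most $(\rho+\delta)s$. Moreover,

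$$2|\lambda_0|\delta s\le\frac{2\delta^2}{1-\rho}|\lambda_0|^2+\frac{1-\rho}2s^2,\qquad(\rho+\delta)^2\le\frac{1+\rho}2 .$$

Adding the squared mean and the variance gives

$$\mathbb E|\lambda(H_i^z)|^2\le\Big(1+\frac{2\delta^2}{1-\rho}\Big)\mathbb E|\lambda(R_i)|^2. \tag{A.2}$$

**Step 3: All units.** Let $\psi(z)=\bar F(H_1^z,\dots,H_n^z)-c$. Replace $H_1^z,\dots,H_n^z$, one at a time, by copies of $R_1,\dots,R_n$ that are independent of the data. At each step, condition on the other $n-1$ arguments and apply (A.2). This gives

$$\mathbb E|\psi(z)|^2\le e^{8r^2L^2/(1-\rho)}\,\mathbb E(F-c)^2\qquad(|z|\le2r).$$

**Step 4: Uniformity in the parameter.** The function $\psi$ is a polynomial on $\mathbb C^p$, so $\psi(z)$ equals its average over the ball of radius $r$ around $z$. If $|z|\le r$, this ball lies inside the ball of radius $2r$ around zero, whose volume is $4^p$ times as large. By Jensen's inequality and Fubini's theorem,

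$$\mathbb E\sup_{|z|\le r}|\psi(z)|^2\le4^pe^{8r^2L^2/(1-\rho)}\,\mathbb E(F-c)^2. \tag{A.3}$$

Steps 2–4 hold for any fixed $r>0$. On $\mathcal E$, we have $\widehat\theta_F-c=\psi(\sqrt n(\widehat\gamma-\gamma_0))$, which proves (3). For the last claim, take $c=\theta_F$, choose $\alpha$ and $\kappa$ small, and apply Markov's inequality. □

### A.4 Proof of Corollary 1

For an event $D$ determined by the profiles, write $\widehat P(D)=\widehat\theta_{\mathbf 1_D}$. Inequality (3) with $c=0$ gives $\Pr\{\mathcal E,\widehat P(D)\ge1/2\}\le4C\Pr(D)$.

If $\widetilde\theta_j>\theta_{F_j}+t$, then $\widehat P(F_j\ge c)\ge1/2$ for one of at most $n$ grid points $c>\theta_{F_j}+t$. If $\widetilde\theta_j<\theta_{F_j}-t$, let $c$ be the smallest grid point with $c\ge\theta_{F_j}-t$. Then $\widehat P(F_j<c)=1-\widehat P(F_j\ge c)>1/2$.

Each of these at most $n+1$ events for $F_j$ is contained in $\{|F_j-\theta_{F_j}|>t\}$. A union bound completes the proof. □

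## B The Less Noisy Criterion

Write $\|\cdot\|$ for the $L^2$ norm. The inequality in Definition 2 is equivalent to $\|\mathbb E(f\mid R)\|\le\|\mathbb E(f\mid O)\|$, where $f=f(U)$.

### B.1 Proof of Lemma 1

Suppose $\rho\le1$. By (2) with $n=1$, we can write $\mathbb E(f\mid R)=\lambda(R)$ for an affine $\lambda$. The bridge equation and $\rho\le1$ give

$$\|\lambda(R)\|^2=\mathbb E\{f\lambda(H)\}\le\|\mathbb E(f\mid W)\|\,\|\lambda(H)\|\le\|\mathbb E(f\mid W)\|\,\|\lambda(R)\| .$$

So $W$ is less noisy than $R$.

Suppose $\rho>1$. Since the conditional means agree, there are $u_*$ and $\beta$ with $\mathbb E\{(\beta^\top H)^2\mid u_*\}>\mathbb E\{(\beta^\top R)^2\mid u_*\}$. By (4), finitely many of the vectors $\Pr(W=\cdot\mid u)$ span the whole space. Choose a finitely supported law of $U$ that charges each of these values and puts enough mass on $u_*$ that $\|\beta^\top H\|>\|\beta^\top R\|$. By the spanning property, some $f$ satisfies $\mathbb E(f\mid W)=\beta^\top H$. Then

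$$\|\beta^\top H\|^2=\mathbb E(f\beta^\top H)=\mathbb E(f\beta^\top R)\le\|\mathbb E(f\mid R)\|\,\|\beta^\top R\| .$$

Hence $\|\mathbb E(f\mid R)\|>\|\beta^\top H\|=\|\mathbb E(f\mid W)\|$. For the last claim, take $\beta$ to be the coordinate vector of $a$, and condition on $Y(a)$ in place of $R$. □

### B.2 Proof of Theorem 5, Part 1

Fix a finitely supported prior $\pi$ on $\mathcal U^n$, and write $\theta=\theta_F(U_1,\dots,U_n)$. Generate the records independently of the profiles given the confounders. This changes neither $\theta$, nor $\sigma_F$, nor the risk of any estimator.

Let $V=(O_1,\dots,O_{i-1},R_{i+1},\dots,R_n)$. Given $U_i$, the pair $(O_i,R_i)$ is independent of $(V,\theta)$. Apply Definition 2 to the law of $U_i$ given $V=v$ and the function $f(u)=\mathbb E(\theta\mid U_i=u,V=v)$. Averaging over $v$ gives $\|\mathbb E(\theta\mid V,R_i)\|\le\|\mathbb E(\theta\mid V,O_i)\|$. Chaining over $i$ yields

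$$\mathbb E\operatorname{Var}(\theta\mid O_1,\dots,O_n)\le\mathbb E\operatorname{Var}(\theta\mid R_1,\dots,R_n)\le\mathbb E(F-\theta)^2=\sum_{\mathbf u}\pi(\mathbf u)\sigma_F^2(\mathbf u).$$

Estimators with values in $[\min F,\max F]$ form a compact convex set. Define

$$\Psi(\widetilde\theta,\pi)=\sum_{\mathbf u}\pi(\mathbf u)\big[\mathbb E_{\mathbf u}\{\widetilde\theta-\theta_F(\mathbf u)\}^2-\sigma_F^2(\mathbf u)\big].$$

We have shown that $\min_{\widetilde\theta}\Psi\le0$ for each $\pi$. Fan's (1953) minimax theorem allows the minimum and supremum to be exchanged for a function that is continuous and convex in a variable ranging over a compact convex set, and affine in a variable ranging over a convex set. Hence some $\widetilde\theta$ has $\Psi(\widetilde\theta,\pi)\le0$ for every $\pi$, including all point masses. □

## C Lower Bounds

### C.1 A Wiretap Code with Monotone Decoders

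Order the monotone profiles coordinatewise. They form a chain, along which the number $|y|$ of ones increases by one at each step.

**Lemma 2.** *Suppose a finite-valued $O$ is not less noisy than a monotone profile $R$. There is $c>0$ such that, for all large $\ell$, there are finitely supported laws $\pi_0,\pi_1$ on $\mathcal U^\ell$ and nondecreasing Boolean functions $D_0,D_1$ of $(R_1,\dots,R_\ell)$ with the following properties.*

1. *Under $\pi_b$, we have $D_b=1$ and $D_{1-b}=0$ with probability at least $1-e^{-c\ell}$.*
2. *The laws $P_0,P_1$ of $(O_1,\dots,O_\ell)$ satisfy $\operatorname{TV}(P_0,P_1)\le e^{-c\ell}$.*

**Proof.** Take $\pi$ and $f$ violating Definition 2, and center $f$. Put $f_O=\mathbb E(f\mid O)$ and $f_R=\mathbb E(f\mid R)$, defined as zero off the supports. Then $\|f_R\|>\|f_O\|$.

Let $V$ be uniform on $\{-1,1\}$, and let $\Pr(U=u\mid V=v)=\pi(u)\{1+\epsilon vf(u)\}$, where $\epsilon|f|\le1/2$ on the support of $\pi$. The log likelihood ratios of $O$ and $R$ given $V=v$, relative to their marginal laws, are

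$$\iota_O(v,o)=\log\{1+\epsilon vf_O(o)\},\qquad\iota_R(v,y)=\log\{1+\epsilon vf_R(y)\}.$$

Both are bounded by one in absolute value. Their means are $I_O=\epsilon^2\|f_O\|^2/2+O(\epsilon^3)$ and $I_R=\epsilon^2\|f_R\|^2/2+O(\epsilon^3)$, and both means are nonnegative. Fix $\epsilon$ so small that $\delta=(I_R-I_O)/6>0$.

Draw two independent lists $\mathcal C_0,\mathcal C_1$, each of $Q=\lceil e^{\ell(I_O+2\delta)}\rceil$ independent uniform words in $\{-1,1\}^\ell$. Under $\pi_b$, choose $v$ uniformly from $\mathcal C_b$ and draw the $U_i$ independently given $V_i=v_i$.

*The records.* Let $\Lambda(v,o)=\exp\sum_i\iota_O(v_i,o_i)$, which has mean one over a uniform $v$ for each $o$. The density of $P_b$ relative to the product of the marginal laws is $Q^{-1}\sum_{v\in\mathcal C_b}\Lambda(v,o)$.

Split $\Lambda$ according to whether it exceeds $e^{\ell(I_O+\delta)}$. The smaller part has second moment at most $e^{\ell(I_O+\delta)}$, so its average over the list has standard deviation at most $e^{-\delta\ell/2}$. The mean absolute deviation of the average of the larger part is at most twice its mean. The expected $L^1$ distance of the density from one is therefore at most

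$$e^{-\delta\ell/2}+2\Pr\Big\{\sum_i\iota_O(V_i,O_i)>\ell(I_O+\delta)\Big\},$$

where the pairs $(V_i,O_i)$ are independent copies of $(V,O)$. This is exponentially small by Hoeffding's inequality.

*The decoders.* Let $\Delta(y)=2\sum_i(|y_i|-\mathbb E|R|)$, with the expectation taken under $\pi$. Set $D_b(y)=1$ exactly when some $v\in\mathcal C_b$ satisfies

$$\sum_i\iota_R(v_i,y_i)+\Delta(y)\ge\ell(I_R-2\delta).$$

Moving one $y_i$ up one step raises $\Delta$ by two and lowers the first sum by at most two. So $D_b$ is nondecreasing.

Under $\pi_b$, averaged over the lists, the pairs $(V_i,R_i)$ are independent copies of $(V,R)$ and are independent of $\mathcal C_{1-b}$. Outside an event of exponentially small probability, $|\Delta|\le\delta\ell$ and the chosen word has $\sum_i\iota_R\ge\ell(I_R-\delta)$. Then $D_b=1$, and $D_{1-b}=1$ requires a word of $\mathcal C_{1-b}$ with $\sum_i\iota_R\ge\ell(I_R-3\delta)$. For an independent word, $\exp\sum_i\iota_R$ has mean one. Markov's inequality and a union bound show that such a word exists with probability at most $Qe^{-\ell(I_R-3\delta)}\le2e^{-\delta\ell}$.

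The sum of $\operatorname{TV}(P_0,P_1)$ and the two error probabilities thus has exponentially small expectation. Choose lists for which the sum does not exceed its expectation. □

### C.2 Proof of Theorem 4 and Theorem 5, Part 2

For Theorem 4, take $O=W$ and use Lemma 1. For Theorem 5, take $O=(W,Y(a))$. In both cases Lemma 2 applies. Put $k=\lceil2\log n\rceil$ and $\ell=\lceil2c^{-1}\log k\rceil$, so that $e^{-c\ell}\le k^{-2}$. We first build one *village*.

**Step 1: A hidden bit.** The village has $k$ blocks of $\ell$ confounded units. For $\beta\in\{0,1\}$, define a prior $\Pi_\beta$ by drawing $(b_1,\dots,b_k)$ uniformly among binary vectors of parity $\beta$, and then drawing the blocks independently from $\pi_{b_1},\dots,\pi_{b_k}$.

The two resulting laws of the records differ by the signed measure $2^{-(k-1)}(P_0-P_1)^{\otimes k}$. Their total variation distance is therefore

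$$\operatorname{TV}(P_0,P_1)^k\le k^{-2k}\le n^{-2}. \tag{A.4}$$

**Step 2: A monotone circuit reads the bit.** For large $\ell$, each $D_b$ is nonconstant. Being nondecreasing, it is an OR of at most $(K+2)^\ell$ ANDs of the variables $Y_{i2}(a')$ in its block. Combine the pairs $(D_0,D_1)$ of successive blocks by the rule

$$(E_0,E_1),\ (D_0,D_1)\ \longmapsto\ \big((E_0\wedge D_0)\vee(E_1\wedge D_1),\ (E_0\wedge D_1)\vee(E_1\wedge D_0)\big).$$

If all blocks are decoded correctly, the second coordinate of the final pair is $\beta$. This happens with probability at least $1-1/k$ under $\Pi_\beta$.

Using AND, OR and copy gates, arrange that each gate has at most two inputs and that each input or gate feeds at most two gates. The total number $g$ of inputs and gates satisfies $k\le g\le k^{O(1)}$, since $\ell=O(\log k)$.

**Step 3: One-way wires.** A *wire of delay $d\ge3$* from unit $x$ to unit $y$ is built as follows. Attach to $x$ a path of $d-2$ relays of threshold one. Tie its last relay to two more relays of threshold one. Tie both of these to a final relay of threshold two, and tie the final relay to $y$.

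Unit $y$ alone cannot activate the final relay. So no relay in the wire adopts until after $x$ does, and the wire does not affect the adoption time of $x$. The final relay adopts exactly $d$ periods after $x$, whatever $y$ does.

**Step 4: The cascade evaluates the circuit.** Put $\tau=6g$. Give each confounded unit $i$ its own seeded relay, with $K$ wires from that seed to $i$ of delays $\tau,2\tau,\dots,K\tau$. Then $i$ adopts at time $T_i\tau+1$ if $T_i\le K$, and never otherwise.

For each $a'\in\{0,\dots,K\}$, add an *input relay* of threshold one, fed from $i$ by a wire of delay $(K+1-a')\tau$. If $Y_{i2}(a')=1$, this relay adopts by time $(K+1)\tau+2$. Otherwise it has not adopted by the horizon

$$t=(K+2)\tau.$$

Represent each AND gate by a relay of threshold two, and each OR or copy gate by a relay of threshold one. Connect them by wires of delay three. By induction along the circuit, a gate with value one adopts by time $(K+1)\tau+2+4g$, and a gate with value zero has not adopted by time $t$.

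So far the village has $n_1=O(g^2)$ units. Tie to the output gate the root of the smallest complete binary tree with at least $kn_1$ vertices, all relays of threshold one. Its depth is $O(\log g)$, which is at most $g$ for large $n$. At time $t$, the whole tree has adopted if the output is one, and none of it has adopted otherwise. The village's adoption rate is thus within $1/k$ of the output. Its size is $n_0=k^{O(1)}$, and its degrees are at most $2K+1$.

**Step 5: The risk.** Take $\lfloor n/n_0\rfloor$ disjoint villages, and make the remaining units isolated relays. Villages are independent given $\mathbf u$, so $\sigma_F^2(\mathbf u)\le n_0/(4n)$.

For Theorem 4, let nobody adopt at baseline. For Theorem 5, let the baseline adopters be exactly $a$ relay peers of each confounded unit. Relays have deterministic records, so in both cases the random data are the records $O_i$ of the confounded units.

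Draw all villages independently from $\Pi_\beta$, and write $\mathbb E_\beta$ for the resulting expectation. Steps 2 and 4 and Jensen's inequality give

$$\mathbb E_\beta|\theta_F-\beta|\le\mathbb E_\beta|F-\beta|\le2/k+n_0/n\le3/k .$$

By (A.4), the two laws of the data are within $1/n$ in total variation. Every estimator therefore satisfies $\mathbb E_0|\widetilde\theta|+\mathbb E_1|\widetilde\theta-1|\ge1-1/n$. Its worst-case risk is at least $1/2-1/(2n)-3/k$, as required. □

### C.3 Proof of Proposition 1

Write $Y=Y(a)$. By Lemma 1, there are a finitely supported $\pi$ and a function $f$ with

$$e_Y:=\mathbb E\operatorname{Var}(f\mid Y)<e_W:=\mathbb E\operatorname{Var}(f\mid W).$$

In particular, $q=\Pr(Y=1)$ lies in $(0,1)$. For small $\omega>0$, let $\varphi_y=\mathbb E(e^{\mathrm i\omega f}\mid Y=y)$. Taylor expansion gives

$$\lambda_Y:=-q\log|\varphi_1|^2-(1-q)\log|\varphi_0|^2=\omega^2e_Y+O(\omega^4),$$

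$$\lambda_W:=-\log\mathbb E\,|\mathbb E(e^{\mathrm i\omega f}\mid W)|^2=\omega^2e_W+O(\omega^4).$$

Fix $\omega$ with $0\le\lambda_Y<\lambda_W<\infty$. Put $\nu_0=\lambda_Y/(2\lambda_W)<1/2$ and $m=\lceil(\log N)/\lambda_W\rceil$.

Consider one group under $\pi^{\otimes m}$. Let $\mathbf W$ be its negative controls, $\Sigma$ its number of adopters at exposure $a$, and $\zeta=\exp\{\mathrm i\omega\sum_if(U_i)\}$. By independence,

$$|\mathbb E\zeta|^2\le\mathbb E|\mathbb E(\zeta\mid\mathbf W)|^2=e^{-m\lambda_W}\le1/N. \tag{A.5}$$

For $j=\lfloor qm\rfloor$, Stirling's formula gives

$$|\mathbb E(\zeta\mathbf 1\{\Sigma=j\})|=\Pr(\Sigma=j)\,|\varphi_1|^j|\varphi_0|^{m-j}\ge N^{-\nu_0-o(1)}.$$

So for $s=j$ or $s=j+1$, the number $\Delta=|\mathbb E(\zeta\mathbf 1\{\Sigma\ge s\})|$ is at least $N^{-\nu_0-o(1)}$. Choose $\vartheta$ such that $e^{\mathrm i\vartheta}\mathbb E(\zeta\mathbf 1\{\Sigma\ge s\})=\Delta$. Put $\xi=\operatorname{Re}\{e^{\mathrm i\vartheta}(\zeta-\mathbb E\zeta)\}$, so that $\mathbb E\xi=0$ and $|\xi|\le2$.

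Consider the two priors under which the groups are independent with densities $1+\xi/4$ and $1-\xi/4$, respectively, relative to $\pi^{\otimes m}$. The prior means of $\theta_F$ differ by

$$\tfrac12\mathbb E(\xi\mathbf 1\{\Sigma\ge s\})\ge\tfrac12(\Delta-N^{-1/2}).$$

Under either prior, $\theta_F$ has standard deviation at most $N^{-1/2}$.

The two laws of $\mathbf W$ have densities $1\pm\mathbb E(\xi\mid\mathbf W)/4\ge1/2$ relative to its law under $\pi^{\otimes m}$. By (A.5), their $\chi^2$ divergence is at most $1/(2N)$. The Kullback–Leibler divergence over all groups is then at most $1/2$, and Pinsker's inequality bounds the total variation distance by $1/2$.

The two-prior argument of Step 5 in Section C.2 now gives worst-case risk at least $\Delta/8-O(N^{-1/2})$. Any $\nu\in(\nu_0,1/2)$ has the stated property. □
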